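# Tail Probabilities Suffice: A Short Proof That Deep Ensemble Works in Selective Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective classifier answers only when its confidence passes a threshold. Ding, Cao and Luo (NeurIPS 2023) proved, under three assumptions, that a deep ensemble has strictly lower selective risk than its members at every sufficiently small coverage. Their proof uses five lemmas and works through the density of the ensemble's confidence. We prove the same theorem from the volume of a cube and a comparison of two ratios. The argument never forms that density and takes no derivatives.

## 1 Introduction

A classifier that may abstain can trade the fraction of inputs it answers against its error rate on those inputs [1, 2, 3]. Deep Ensemble [4], which averages the predictive distributions of several networks, makes this trade well in practice. Jensen's inequality does not explain why, since the 0/1 loss is not convex.

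Ding, Cao and Luo [5] gave an explanation. They divide the data into *definite* samples, on which the members agree exactly, and *ambiguous* samples, on which the members' outputs have a bounded joint density. Their main theorem says that the ensemble beats each member at all small coverages. To prove it, they compute the density of an average, bound the density of a maximum, and integrate the result into a risk bound. They then take limits by L'Hôpital's rule and invert the two coverage functions.

Selective risk, however, is a ratio of two tail probabilities, and these can be estimated directly. This paper makes two contributions.

- We give a short, self-contained proof of Theorem 1 of [5], with the same assumptions and conclusion. The whole proof is Appendix A, and it uses no result from the literature.
- We show that a convention left implicit in [5], the finiteness of a limiting density, cannot be dropped (Appendix B). The proof does not depend on this example.

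## 2 Preliminary

We keep the notation of [5]. Let $(x,y)$ be a random sample with label $y\in\{1,\dots,K\}$. Each of $M\ge2$ member models outputs a probability vector $\boldsymbol\pi_m=(\pi_m^1,\dots,\pi_m^K)$ depending on $x$, and the ensemble outputs $\boldsymbol\pi_E=\frac1M\sum_m\boldsymbol\pi_m$. The subscript $*$ denotes an arbitrary fixed member.

For $j\in\{*,E\}$, the prediction is $f_j=\arg\max_k\pi_j^k$, with a common rule for ties, and the confidence is $\kappa_j=\max_k\pi_j^k$. At threshold $t$, model $j$ *accepts* the sample if $\kappa_j\ge t$. Its *coverage* and *selective risk* are

$$\phi_j(t)=P(\kappa_j\ge t),\qquad R_j(t)=\frac{P(f_j\ne y,\ \kappa_j\ge t)}{P(\kappa_j\ge t)}.$$

## 3 Related Work

**Selective Classification.** The reject option goes back to Chow [1]. El-Yaniv and Wiener [2] studied the risk-coverage trade-off, and Geifman and El-Yaniv [3] brought it to deep networks. Rabanser and Papernot [6] decompose the gap between a selective classifier and an oracle that ranks samples perfectly.

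**Analyses of Ensemble Methods.** Theisen et al. [7] give a condition under which majority voting is no worse than the average member, without rejection. Wu and Gales [8] and Rahaman and Thiery [9] show that averaging lowers confidence. These results do not compare selective risks at equal coverage.

**The Original Proof.** The closest work is [5], which contains the only earlier proof of the theorem that we know. The model, the assumptions and the plan of comparing risks as the threshold tends to 1 are due to its authors. So is the observation that a confident average forces every member to be confident, which they use to restrict a convolution integral in their Lemma 5. We apply that observation to the acceptance event itself, and we replace the later stages of their argument as follows.

| Task | Proof in [5] | This paper |
|---|---|---|
| Bound the ensemble's ambiguous tail | Density of an average, density of a maximum, a bound on the convolution, then integration (Lemmas 3, 4, 5, 1) | Volume of a cube |
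| Compare the risks | An intermediate risk bound (Lemma 2), with Bayes' rule and L'Hôpital's rule each used twice | Leading terms of two ratios |
| Pass from thresholds to coverage | Differentiate both coverage functions, invert them locally, and use continuity of the inverses | One event that both models accept |

## 4 Analysis

### 4.1 Intuition

Set the threshold to $1-s$, with $s$ small. A member accepts an ambiguous sample when one number is close to 1, which has probability of order $s$. The ensemble accepts it only when $M$ numbers are close to 1, which has probability $O(s^M)$. Both models accept the same definite samples, whose probability is of order $s$. To first order, therefore, the ensemble answers only definite samples, while the member also answers a fixed share of the harder, ambiguous ones.

### 4.2 Assumptions

A hidden variable $a\in\{0,1\}$ marks each sample as definite ($a=0$) or ambiguous ($a=1$). Write $p$ for a probability density, and let $R_*(t\mid a=i)=P(f_*\ne y\mid a=i,\ \kappa_*\ge t)$. The following are the three assumptions of [5], with names given to the constants.

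**Assumption 1.** (Correlation and Diversity) On $\{a=0\}$, the vectors $\boldsymbol\pi_1,\dots,\boldsymbol\pi_M$ coincide. Conditionally on $a=1$, the vector $(\pi_1^k,\dots,\pi_M^k)$ has a density bounded by some $B_k<\infty$, for each class $k$. Put $B=\sum_kB_k$.

**Assumption 2.** (Hardness) The limits $r_i=\lim_{t\to1^-}R_*(t\mid a=i)$ satisfy $r_0<r_1$.

**Assumption 3.** (Confidence) The limits $d_i=\lim_{t\to1^-}p(\kappa_*=t\mid a=i)$ are positive for $i=0,1$.

As in [5], conditioning on both values of $a$ presupposes $0<P(a=1)<1$, and limits are real numbers. The original proof needs $d_0<\infty$ in its Equation (25), and Appendix B shows that the theorem would be false without it.

### 4.3 The Ensemble Rarely Accepts Ambiguous Samples

We need one estimate for the ensemble (proved in Appendix A.1).

**Lemma 1.** *Under Assumption 1, $P(\kappa_E\ge1-s\mid a=1)\le B(Ms)^M$ for all $s\ge0$.*

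Since $M\ge2$, this bound is $o(s)$ as $s\to0^+$. Its constant plays no role.

### 4.4 Main Result

The theorem now follows from the definition of selective risk (proved in Appendix A.2).

**Theorem 1** (Ding, Cao and Luo [5]). *Under Assumptions 1–3, there is $\phi_0\in(0,1)$ such that, for every $\phi\in(0,\phi_0)$,*

$$\phi_E(t_E)=\phi_*(t_*)=\phi\quad\Longrightarrow\quad R_E(t_E)<R_*(t_*).$$

Taking the least $\phi_0$ over the $M$ members gives one range that serves them all.

## 5 Discussion and Conclusion

The advantage of the ensemble at low coverage comes from the difference between a tail of order $s$ and a tail of order $o(s)$. The proof uses only two facts about the ensemble: it agrees with the member on definite samples, and it accepts ambiguous samples with probability $o(s)$.

The same proof therefore covers averages with unequal positive weights $w_m$, and it needs only two members, say the first two, to have a bounded joint density for each class. Indeed, $\sum_m w_m(1-\pi_m^k)\le s$ confines $(\pi_1^k,\pi_2^k)$ to a rectangle of area $s^2/(w_1w_2)$.

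Avoiding densities also loses nothing quantitatively. The inequality in the proof of Lemma 1 describes a simplex of volume $(Ms)^M/M!$. Using it in place of the cube gives the bound $B(Ms)^M/M!$, which is the tail bound in Lemma 1 of [5] divided by $(M-1)!$.

Like the original, our argument concerns small coverage. It does not address the question, raised in [5], of a guarantee at every coverage.

## A Proofs

### A.1 Proof of Lemma 1

*Proof.* If $\kappa_E\ge1-s$, then $\sum_m(1-\pi_m^k)\le Ms$ for some class $k$. The summands are nonnegative, so $(\pi_1^k,\dots,\pi_M^k)$ lies in the cube $[1-Ms,1]^M$. Given $a=1$, this has probability at most $B_k(Ms)^M$. Sum over $k$. □

### A.2 Proof of Theorem 1

*Proof.* **Step 1: compare the risks near threshold 1.** Put $c_i=d_i\,P(a=i)>0$ and let $s\to0^+$. By Assumption 3,

$$P(a=i,\ \kappa_*\ge1-s)=c_is+o(s),\qquad i=0,1. \tag{1}$$

By the definition of $r_i$, the member errs on a fraction $r_i+o(1)$ of this event.

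On $\{a=0\}$, the ensemble accepts and errs exactly when the member does. On $\{a=1\}$, its acceptances, and hence its accepted errors, have probability $o(s)$ by Lemma 1. Therefore

$$R_E(1-s)=\frac{c_0r_0\,s+o(s)}{c_0\,s+o(s)}\to r_0,\qquad 
R_*(1-s)=\frac{(c_0r_0+c_1r_1)\,s+o(s)}{(c_0+c_1)\,s+o(s)}\to\frac{c_0r_0+c_1r_1}{c_0+c_1}.$$

The second limit exceeds the first, because $c_1>0$ and $r_1>r_0$. So there is $\tau<1$ such that

$$R_E(t_E)<R_*(t_*)\qquad\text{for all }t_E,t_*\in(\tau,1). \tag{2}$$

**Step 2: choose the coverage range.** Let $\phi_0$ be the probability of the event $\{a=0,\ \kappa_*\ge\tau\}$. It is positive by (1), and it is at most $P(a=0)<1$.

At a threshold $t\le\tau$, either model accepts this whole event, so its coverage is at least $\phi_0$. At a threshold $t\ge1$, either model has coverage $0$, by letting $s\to0^+$ in (1) and Lemma 1. A coverage in $(0,\phi_0)$ thus forces $t_E,t_*\in(\tau,1)$, and (2) applies. □

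## B The Limit in Assumption 3 Must Be Finite

Assumption 1 gives $P(\kappa_*\ge1-s\mid a=1)\le Bs$, so $d_1$ is automatically finite. We show that Theorem 1 fails if $d_0=+\infty$ is allowed.

**Construction.** Take $K=M=2$. Let $x=(a,v,u_1,u_2)$ have independent coordinates, where $a$ is a fair bit and $v,u_1,u_2$ are uniform on $(0,\frac12)$. Member $m$ outputs $(1-v^2,v^2)$ if $a=0$, and $(1-u_m,u_m)$ if $a=1$. Every model thus predicts class 1.

If $a=1$, let $y$ be uniform on $\{1,2\}$, independently of $x$. If $a=0$, let $y=2$ exactly when

$$v\in\bigcup_{n\ge2}\,[2^{-n},\ 2^{-n}+4^{-n}].$$

**Verification of the Assumptions.** Assumption 1 holds with $B_k=4$. Assumption 2 holds with $r_1=\frac12$ and $r_0=0$, since for $0<z\le\frac12$,

$$R_*(1-z^2\mid a=0)\le\frac1z\sum_{n:\,2^{-n}\le z}4^{-n}\le\frac{4z}{3}.$$

Near $t=1$, the conditional densities of $\kappa_*$ given $a=0$ and $a=1$ are $(1-t)^{-1/2}$ and $2$. Hence $d_0=+\infty$ and $d_1=2$.

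**Failure of the Conclusion.** At threshold $1-z^2$, with $0<z\le\frac12$, both models accept definite samples of total probability $z$. The accepted ambiguous samples have probability $z^2$ for the member and $4z^4$ for the ensemble.

Take $z=2^{-n}$ with $n\ge2$. Since $4z^4<z^2$, there is $w\in(z,z+z^2)$ with $w+4w^4=z+z^2$. The thresholds $t_E=1-w^2$ and $t_*=1-z^2$ then give the same coverage $\phi=z+z^2$.

Compared with the member, the ensemble accepts additional definite samples of probability $w-z$, all of them misclassified. Its accepted ambiguous samples have probability smaller by $w-z$, and both models err on half of the ambiguous samples they accept. Hence

$$R_E(t_E)-R_*(t_*)=\frac{w-z}{2\phi}>0.$$

These coverages tend to $0$ as $n\to\infty$, so no $\phi_0$ exists.
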